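# The Dimension at Which Testing Tree Histograms Becomes as Hard as Learning Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension $d$, a histogram with $k$ cells can be tested for uniformity from about $\sqrt k$ observations, whereas learning it takes at least order $k$. Diakonikolas, Kane and Peebles, who proved this, left open what happens when the dimension grows. We show that the whole transition takes place at $d=\Theta(\log k)$. For trees with midpoint splits, and tests that tolerate a small misspecification, we locate its end exactly. On $[0,1]^d$, $k^{1-\Omega(1)}$ observations suffice if $d\le(1-\delta)\log_2k$, while order $k\log d$, the cost of learning, is necessary if $d\ge(1+\delta)\log_2k$. For decision trees on the Boolean cube, the critical dimension is $3.196\ldots\times\log_2k$.

## 1 Introduction

### 1.1 Testing histograms

Checking a model is often much cheaper than fitting one. A distribution on $k$ points can be tested for uniformity at $L^1$ distance $\varepsilon$ with $\Theta(\sqrt k/\varepsilon^2)$ observations (Paninski [16], see also [9]), while learning it requires $\Theta(k/\varepsilon^2)$. Diakonikolas, Kane and Nikishkin [9] showed that this saving persists for densities that are constant on $k$ unknown intervals.

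In dimension $d$, a *$k$-histogram* is a density that is constant on each cell of an unknown partition into $k$ axis-parallel boxes. Diakonikolas, Kane and Peebles [10] test whether such a density equals a given one with
$$O\big(\sqrt k\,2^{d/2}\log^{2.5d}(dk/\varepsilon)/\varepsilon^2\big)$$
observations, even if it is only $\varepsilon/10$-close to a histogram. They also show that a power of $\log k$ growing with $d$ is unavoidable. Diakonikolas, Kane and Liu [8] treat the two-sample problem, again for fixed $d$. On the Boolean cube, Blanc et al. [5] learn decision tree distributions, and Bun, Desai and Ferreira Pinto [6] give computationally efficient testers for them.

The bound above exceeds $k$ once $d\ge\log k/(5\log\log k)$, and [10] leaves open the regime where $d$ is not small compared with $k$. To our knowledge, the dimension at which the advantage of testing over learning disappears was not known, even in order of magnitude.

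We determine this order for general histograms. We also find the exact constant for two standard classes: Boolean decision trees, and the dyadic trees of nonparametric statistics [11, 18].

### 1.2 The model

Let $u$ be the uniform distribution on $[0,1)^d$, and fix a resolution $J\in\{1,2,\ldots,\infty\}$. A *tree* is obtained from the cube by repeatedly cutting a cell at the midpoint of one of its sides, no side becoming shorter than $2^{-J}$. Its cells are dyadic boxes. A box $R$ with sides $2^{-j_1},\ldots,2^{-j_d}$ has *shape* $\mathbf j=(j_1,\ldots,j_d)$, *depth* $|\mathbf j|=\sum_ij_i$ and volume $|R|=2^{-|\mathbf j|}$. A *tree density* is a density that is constant on each leaf of a tree.

For finite $J$, our tests read only $J$ binary digits of each coordinate, and our hard densities depend only on these digits. The results therefore also hold on the grid $\{1,\ldots,2^J\}^d$. In particular, $J=1$ gives all decision trees on $\{0,1\}^d$.

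For distributions $p$ and $q$, set
$$\|q-p\|_k=\max_T\sum_{R\text{ leaf of }T}|q(R)-p(R)|,$$
where $T$ ranges over trees with at most $k$ leaves. This is twice the best advantage of such a tree in telling $q$ from $p$. We observe an i.i.d. sample from $q$ and test $q=u$ against three nested alternatives.

1. **Exact.** $q$ is a tree density with at most $k$ leaves, and $\|q-u\|_1\ge\varepsilon$.
2. **Robust.** $q$ is within $L^1$ distance $\varepsilon/10$ of an exact alternative.
3. **Unrestricted.** $q$ is any distribution with $\|q-u\|_k\ge\varepsilon/2$.

Let $n_1\le n_2\le n_3$ be the smallest sample sizes for which both error probabilities can be made at most $1/3$. We assume $k\ge4$, $d\ge2$ and $\varepsilon\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $q(h)$ stands for $\int h\,dq$.

Section 2 states the results. Section 3 discusses their meaning and their limits, and Section 4 contains the proofs.

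## 2 Asymptotic analysis

The benchmark is testing by learning. At most $(8d)^k$ sets are unions of leaves of a tree with at most $k$ leaves. By Hoeffding's inequality, $O(k\log d/\varepsilon^2)$ observations therefore estimate any $q$ to accuracy $\varepsilon/5$ in $\|\cdot\|_k$. Hence
$$n_3\le Ck\log d/\varepsilon^2.\tag{2.1}$$
Our first theorem says that logarithmic dimension is enough to make this bound optimal.

**Theorem 2.1.** *There are absolute constants $c,\varepsilon_0>0$ such that, for every $J$, if $d\ge50\log_2k$ and $\varepsilon\le\varepsilon_0$, then $n_1\ge ck\log d/\varepsilon^2$.*

To find the critical dimension, we need an upper bound and a lower bound expressed in the same terms. Let $w_0=1,w_1,\ldots$ be the Walsh functions in Paley's order. They take the values $\pm1$ and satisfy $w_\xi w_\zeta=w_{\xi\oplus\zeta}$, where $\oplus$ is bitwise addition modulo 2. The first $2^j$ of them form an orthonormal basis of the functions that are constant on dyadic intervals of length $2^{-j}$.

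For a *frequency* $\xi\in\mathbb N^d$, let $w_\xi$ be the corresponding tensor product. Write $P_F$ for the orthogonal projection onto the frequencies in a set $F$, and put
$$G_{\mathbf j}=\prod_i\{0,\ldots,2^{j_i}-1\}.$$

**Proposition 2.1.** *Let $m=\lceil\log_2k\rceil$. For each $\ell\ge m$, let $L_\ell\ni0$ be a finite set of frequencies such that $|G_{\mathbf j}\setminus L_\ell|\le\rho_\ell|G_{\mathbf j}|$ for all shapes of depth at most $\ell$. Then, with $C$ absolute,*
$$n_3\le\frac{Cdk}{\varepsilon^2}\,\sup_{\ell\ge m}\ \ell^5\Big(2^{-\ell}\sqrt{|L_\ell|}+\rho_\ell\Big).$$

The lower bound uses a random tree. Divide the coordinates into blocks $0,1,\ldots,B$. For each $b\ge1$, fix an integer $s_b$ and a finitely supported law for a pair $(\mathbf j,\gamma)$. Here $\mathbf j$ is a shape of depth $s_b$ and $\gamma$ is a frequency, both on block $b$.

1. The root has height $B$. Each node of height $b\ge1$ draws its own independent pair $(\mathbf j,\gamma)$. It is then cut along block $b$ into the $2^{s_b}$ boxes of shape $\mathbf j$, which are its children. The tree has $K=2^{s_1+\cdots+s_B}$ leaves.
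2. For a leaf $v$, let $\psi_v$ be the indicator of its cell, multiplied by the functions $w_\gamma$ drawn by its ancestors.
3. Each leaf receives an independent *colour* $c(v)$, uniform among $D$ fixed nonzero frequencies on block $0$.
4. A random vector $a\in[-1,1]^K$ is drawn. Conditionally on the tree and the colours, it must satisfy
$$\mathbb Ee^{\langle\theta,a\rangle}\le e^{|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^K.\tag{2.2}$$

Fix a set $F$ of frequencies on blocks $1,\ldots,B$, called the *filter*. With $P_F$ acting on those blocks only, define
$$g=\sum_va_vw_{c(v)}\psi_v,\qquad f=P_Fg.$$
Both functions have integral zero. Finally, let $\pi_b(\xi)=\mathbb P(\xi\in\gamma\oplus G_{\mathbf j})$ on block $b$, and set
$$\Lambda_b=\sum\pi_1(\xi_1)^2\cdots\pi_b(\xi_b)^2,\qquad\Gamma=\sum_{b=0}^{B-1}2^{s_{b+1}}\Lambda_b.$$
The first sum runs over the tuples $(\xi_1,\ldots,\xi_b)$ that extend to a member of $F$, and $\Lambda_0=1$.

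**Proposition 2.2.** *Let $0<\sigma\le1/2$. Suppose that, with probability at least $0.9$, we have $\|f\|_\infty\le2$ and the density $1+\sigma f$ belongs to a class $\mathcal Q$. If $t>0$ satisfies*
$$t^2e^{2t}\le\frac{D}{200\,\Gamma},$$
*then testing $u$ against $\mathcal Q$ requires more than $tK/\sigma^2$ observations.*

The two propositions meet at the following constant:
$$\Phi_J(z)=1+\sum_{i=1}^J2^{i-1}z^{i+1},\qquad\alpha_J=\min_{1/4<z<1/2}\frac{\log\Phi_J(z)}{\log(4z)}.$$

**Theorem 2.2.** *Fix $J$ and $\delta>0$. There are constants $c,C>0$, depending only on $J$ and $\delta$, with the following properties.*

*(i) If $\log_2k\ge(\alpha_J+\delta)d$, then*
$$n_2\le n_3\le Ck^{1-c}/\varepsilon^2.$$

*(ii) If $\log_2k\le(\alpha_J-\delta)d$ and $\varepsilon\le\varepsilon_0$, then*
$$ck\log d/\varepsilon^2\le n_2\le n_3\le Ck\log d/\varepsilon^2.$$

For $J=\infty$, we have
$$\Phi_\infty(z)=\frac{(1-z)^2}{1-2z}=4z+\frac{(1-3z)^2}{1-2z}.\tag{2.3}$$
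Thus $\alpha_\infty=1$, and the threshold for dyadic trees on $[0,1)^d$ is $k=2^d$. The critical ratios $d/\log_2k=1/\alpha_J$ are, to three decimals:

| $J$ | $1$ (Boolean cube) | $2$ | $3$ | $\infty$ |
|---|---|---|---|---|
| $1/\alpha_J$ | $3.197$ | $1.857$ | $1.440$ | $1$ |

**Remark 1.** The upper bound in (i) remains valid if trees are replaced by arbitrary partitions into dyadic boxes. For $J=1$, the test runs in time polynomial in $k/\varepsilon$, since there are only $3^d=k^{O(1)}$ subcubes. ∎

In lower dimensions, the same two propositions give the exact exponent.

**Theorem 2.3.** *Let $J=\infty$, fix $\varepsilon\le1/2$, and let $k\to\infty$ with $(\log_2k)/d\to\alpha\in[5,\infty)$. Then $n_1$, $n_2$ and $n_3$ all equal $k^{\vartheta(\alpha)+o(1)}$, where*
$$\vartheta(\alpha)=\frac12\log_2\frac1z+\frac1{2\alpha}\log_2\frac{1-z}{1-2z}$$
*and $z\in(1/4,1/2)$ solves $z=\alpha(1-z)(1-2z)$.*

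For example, $\vartheta(20)\approx0.62$, $\vartheta(10)\approx0.70$ and $\vartheta(5)\approx0.81$.

We now return to the problem of [10]. Let $n_{\rm hist}$ be the sample complexity of testing whether a $k$-histogram on $[0,1]^d$ equals a given $k$-histogram $p$ or is at $L^1$ distance at least $\varepsilon$ from it. The boxes are arbitrary, and we take the worst case over $p$.

**Corollary 2.1.** *Fix $\varepsilon\le\varepsilon_0$.*

*(i) For each $\eta>0$ there is $c>0$ such that $n_{\rm hist}\le k^{1/2+\eta}$ for large $k$ and $d\le c\log k$.*

*(ii) For each $c>0$ there is $\eta>0$ such that $n_{\rm hist}\ge k^{1/2+\eta}$ for large $k$ and $d\ge c\log k$.*

*(iii) If $d\ge50\log_2k$, then $n_{\rm hist}=\Omega(k\log d/\varepsilon^2)$.*

So the square-root cost $k^{1/2+o(1)}$ holds if and only if $d=o(\log k)$, and sublinear testing is impossible from $d=50\log_2k$ on.

## 3 Discussion

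The constant is easiest to understand on the Boolean cube. A tree of depth $m=\log_2k$ is a polynomial of degree $m$. A chi-square test on all Fourier coefficients up to this degree, as used for testing limited independence [1, 15], beats $k$ only for $d<2m$.

However, the indicator of a single leaf has almost all its Fourier weight near degree $m/2$. Its part above degree $(1/2+\eta)m$ is polynomially small in supremum norm. These parts can be checked for all subcubes at once with fewer than $k$ observations. The chi-square test then needs only about $\binom d{m/2}$ coefficients, and the threshold is reached when this number equals $k^2$. Keeping only the typical frequencies is the principle behind Schumacher compression [17].

The lower bound follows Ingster's second moment method [13]. Without filter or modulation, its central random variable measures the overlap between the cells of two independent random trees. Biau [4] and Klusowski [14] bound the mean of this overlap to control the variance of forests with midpoint splits. Here we need all its moments, and we must first remove the atypically low frequencies, which dominate it. For Theorem 2.2 we remove them by a small perturbation of the density. For Theorem 2.1 we impose linear constraints on the leaf values. The construction for Theorem 2.3 is a multilayer version of the random checkerboards of [10].

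Three questions remain open.

- For $J=\infty$ and $1<\alpha<5$, we show that the exponent lies strictly between $1/2$ and $1$, but we do not determine it.
- For the exact alternative, we only place the critical ratio $d/\log_2k$ between $1/\alpha_J$ and $50$.
- For non-dyadic boxes or general reference densities, we obtain the order $\log k$ but not the constant.

## 4 Proofs

We use two elementary facts.

**Fact 4.1.** *Let $F$ be a set of frequencies and $\rho=|F\cap G_{\mathbf j}|/|G_{\mathbf j}|$. For each dyadic box $R$ of shape $\mathbf j$ and each point $x$,*
$$\|P_F\mathbf 1_R\|_\infty\le\rho,\qquad\|P_F\mathbf 1_R\|_2^2=\rho|R|,\qquad\sum_{R'\text{ of shape }\mathbf j}\big(P_F\mathbf 1_{R'}(x)\big)^2=\rho.$$

All three follow from orthonormality and the expansion $\mathbf 1_R=|R|\sum_{\xi\in G_{\mathbf j}}w_\xi(x_R)w_\xi$, where $x_R\in R$.

The *level* of an integer $\xi$ is $0$ if $\xi=0$, and $i$ if $2^{i-1}\le\xi<2^i$. Put $\omega(0)=0$, and $\omega(\xi)=i+1$ at level $i\ge1$. Then $\Phi_J(z)=\sum_{\xi<2^J}z^{\omega(\xi)}$. For a vector $\xi$, let $\omega(\xi)$ be the sum over its coordinates.

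**Fact 4.2.** *If $\xi$ is uniform on $\{0,\ldots,2^j-1\}$, then*
$$\mathbb E\omega(\xi)=j,\qquad\omega(\xi)\le j+1,\qquad\operatorname{Var}\omega(\xi)=2-2^{1-j}\le j.$$

This is checked by induction on $j$.

### 4.1 Proof of Proposition 2.1

We may assume that $L_\ell\subset\{0,\ldots,2^\ell-1\}^d$. Let $M=m+\lceil\log_2(8/\varepsilon)\rceil$. For $m\le\ell\le M$, set
$$N_\ell=|L_\ell|,\qquad\varepsilon_\ell=\frac{\varepsilon}{32\ell^2},\qquad\mu_\ell=\varepsilon_\ell^22^{\ell-m}\le1.$$
Take two independent samples of size $n$, with empirical measures $q_n$ and $q_n'$. It is enough to construct a test when
$$n\ge Cd\ell\Big(\frac{k\rho_\ell}{\varepsilon_\ell^2}+\frac{\sqrt{N_\ell}}{\mu_\ell}\Big)\qquad(m\le\ell\le M).\tag{4.1}$$

For each dyadic box $R$ of depth at most $\ell$, define
$$e_{\ell R}=\mathbf 1_R-P_{L_\ell}\mathbf 1_R,\qquad t_{\ell R}=\frac{\varepsilon_\ell}2\Big(|R|+\frac1k\Big).$$
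Also define
$$h_\ell=\sum_{\xi\in L_\ell\setminus\{0\}}q_n(w_\xi)\,w_\xi.$$
Let $A=400$. The test rejects if, for some $\ell\in[m,M]$, one of the following occurs:

- (a) $|q_n(e_{\ell R})|>t_{\ell R}/(2A)$ for some $R$;
- (b) $\|h_\ell\|_\infty>n\mu_\ell/(4A^2)$;
- (c) $|q_n'(h_\ell)|>\mu_\ell/(4A^2)$.

**Under the null.** By Fact 4.1, $e_{\ell R}$ is centred, is bounded by $\rho_\ell$, and has variance at most $\rho_\ell|R|\le2\rho_\ell t_{\ell R}/\varepsilon_\ell$. There are at most $4^{d\ell}$ boxes. Bernstein's inequality gives
$$\mathbb P(\text{a})\le2\cdot4^{d\ell}\exp\big(-cn\varepsilon_\ell^2/(k\rho_\ell)\big).$$
If $\rho_\ell=0$, event (a) is impossible.

The function $h_\ell$ is constant on each of $2^{d\ell}$ cubes. Each of its values is an average of $n$ independent centred variables, whose modulus and variance are at most $N_\ell$. The threshold in (b) is at least $1$ by (4.1), so Bernstein's inequality gives
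$$\mathbb P(\text{b})\le2\cdot2^{d\ell}\exp(-cn^2\mu_\ell/N_\ell).$$

Finally, $\mathbb E[q_n'(h_\ell)^2]\le N_\ell/n^2$, so
$$\mathbb P(\text{c})\le16A^4N_\ell/(n\mu_\ell)^2.$$
For $C$ large in (4.1), each of the three probabilities is at most $1/(20\ell^2)$. Their sum over $\ell$ is less than $1/3$.

**Under the alternative.** Some tree with at most $k$ leaves satisfies $\sum_R(|R|-q(R))_+\ge\varepsilon/4$. Leaves deeper than $M$ contribute at most $k2^{-M}\le\varepsilon/8$ to this sum. Let $\mathcal R_m$ be the set of leaves of depth at most $m$. For $\ell>m$, let $\mathcal R_\ell$ be the set of leaves of depth $\ell$. Since $\sum_\ell2\varepsilon_\ell<\varepsilon/8$, some $\ell\le M$ satisfies
$$\sum_{R\in\mathcal R_\ell}\big|q(R)-|R|\big|\ge2\varepsilon_\ell.$$

The left side equals $(q-u)(\varphi)$ for a signed sum $\varphi=\sum_{R\in\mathcal R_\ell}\pm\mathbf 1_R$, and $\|\varphi\|_2^2\le2^{m-\ell}$. Let $\theta=(q(w_\xi))_{\xi\in L_\ell\setminus\{0\}}$. Splitting $\varphi$ into $P_{L_\ell}\varphi$ and the remainder gives
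$$2\varepsilon_\ell\le2^{(m-\ell)/2}|\theta|+\sum_{R\in\mathcal R_\ell}|q(e_{\ell R})|.$$
Moreover, $\sum_{R\in\mathcal R_\ell}t_{\ell R}\le\varepsilon_\ell$. Hence either $|q(e_{\ell R})|\ge t_{\ell R}$ for some $R$, or $|\theta|^2\ge\mu_\ell$.

In the first case, (4.1) gives $\rho_\ell/n\le t_{\ell R}/(2A)$. By Lemma 4.1, event (a) has probability at least $0.9$.

In the second case, $q(h_\ell)$ is the empirical mean of the function $\sum_\xi\theta_\xi w_\xi$ over the first sample. This function has mean $|\theta|^2$ under $q$ and is bounded by $|\theta|\sqrt{N_\ell}\le n|\theta|^2/(2A)$. Lemma 4.1 shows that $|q(h_\ell)|>\mu_\ell/(2A)$ with probability at least $0.9$.

Condition on a first sample for which this holds and (b) fails. A second application of Lemma 4.1 shows that (c) then has probability at least $0.9$. In both cases, the test rejects with probability at least $0.81$. ∎

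### 4.2 Proof of Proposition 2.2

Primes denote an independent copy of the construction, and $P=P_F$. Put
$$W_{vv'}=K\langle\psi_v,P\psi'_{v'}\rangle,\qquad Z=\sum_{v,v'}W_{vv'}^2.$$
The functions $\sqrt K\psi_v$ are orthonormal, so $\|W\|_{\rm op}\le1$. If $Q$ is the projection onto their span, then $Z=\operatorname{tr}(PQPQ')$.

**Moments of the overlap.** We claim that
$$\mathbb EZ^r\le(r-1)!\,\Gamma^r\qquad(r\ge1).\tag{4.2}$$
Let $\Pi_b$ be the operator on blocks $1,\ldots,b$ that multiplies $w_\xi$ by $\pi_1(\xi_1)\cdots\pi_b(\xi_b)$. The functions $w_\gamma\mathbf 1_R$, for $R$ of shape $\mathbf j$, span the frequencies in $\gamma\oplus G_{\mathbf j}$. By induction, the projection associated with a subtree of height $b$ therefore has expectation $\Pi_b$. In particular,
$$\mathbb EZ=\Lambda_B\le2^{s_B}\Lambda_{B-1}\le\Gamma,$$
because $\sum_\xi\pi_B(\xi)^2\le\sum_\xi\pi_B(\xi)=2^{s_B}$.

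Index the nodes by their deterministic addresses in the tree. Fix leaves $v_1,\ldots,v_r$, and let $\mathcal F$ be the σ-field generated by the draws of their strict ancestors. Call these ancestors *exposed*. The *frontier* consists of the unexposed children of exposed nodes. It has at most $r2^{s_{b+1}}$ nodes of height $b$.

Let $S=\mathbb E[Q\mid\mathcal F]$. Then $S=\sum_xS_x$, where $x$ runs over the frontier. For $x$ of height $b$, the operator $S_x$ is the tensor product of $\Pi_b$ with a rank-one projection on blocks $b+1,\ldots,B$. It follows that $\operatorname{tr}(PS_x^2)\le\Lambda_b$. Distinct frontier nodes have disjoint cells, so $S_xS_y=0$ for $x\ne y$. Therefore
$$\|PS\|_{\rm HS}^2=\sum_x\operatorname{tr}(PS_x^2)\le r\Gamma.$$

Do the same in the second tree for leaves $v_1',\ldots,v_r'$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Z\mid\mathcal F,\mathcal F']=\operatorname{tr}(PSPS')\le r\Gamma.$$
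The product $\prod_{i\le r}W_{v_iv_i'}^2$ is nonnegative and is determined by $\mathcal F$ and $\mathcal F'$. Multiply by it, take expectations, and sum over all choices of leaves. This gives $\mathbb EZ^{r+1}\le r\Gamma\,\mathbb EZ^r$, and (4.2) follows.

**The likelihood ratio.** Let $\mathcal G$ be the event in the statement, and take as prior the law of $1+\sigma f$ given $\mathcal G$. Suppose that $n\le tK/\sigma^2$. After decreasing $t$, we may assume equality. The likelihood ratio $\mathcal L$ of the mixture with respect to $u^{\otimes n}$ satisfies
$$\mathbb E_u\mathcal L^2=\mathbb E\big[(1+\sigma^2\langle f,f'\rangle)^n\mid\mathcal G,\mathcal G'\big]\le\frac1{0.81}\,\mathbb E\big[e^{tK\langle f,f'\rangle}\mathbf 1_{\mathcal G'}\big].$$

For each leaf $v$ and colour $c$, set
$$y_{vc}=K\langle w_c\psi_v,f'\rangle=\sum_{v':\,c'(v')=c}W_{vv'}a'_{v'}.$$
Then $K\langle f,f'\rangle=\sum_va_vy_{v,c(v)}$, and $|y_{vc}|\le2$ on $\mathcal G'$.

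Use $|a_v|\le1$ on the coordinates with $|\theta_v|>1$, and (2.2) on the others. Conditionally on the tree and the colours, this gives
$$\mathbb Ee^{\langle\theta,a\rangle}\le\prod_v\exp\min(\theta_v^2,|\theta_v|)\le\prod_v\big(1+\theta_v^2e^{|\theta_v|}\big).$$
Take $\theta_v=ty_{v,c(v)}$ and average over the independent colours. On $\mathcal G'$, the expectation of $e^{tK\langle f,f'\rangle}$ over $a$ and the first set of colours is then at most
$$\exp\Big(\lambda\sum_{v,c}y_{vc}^2\Big),\qquad\lambda=\frac{t^2e^{2t}}D\le\frac1{200\,\Gamma}.$$

Now $\sum_{v,c}y_{vc}^2=a'^{\top}Ua'$, where $U$ consists of the diagonal blocks of $W^\top W$ indexed by the colour classes of the second tree. Thus $0\preceq U\preceq I$ and $\operatorname{tr}U=Z$. As in [12], introduce an independent standard Gaussian vector $\zeta$ and apply (2.2):
$$\mathbb E_{a'}e^{\lambda a'^\top Ua'}=\mathbb E_{a',\zeta}\,e^{\sqrt{2\lambda}\langle U^{1/2}\zeta,a'\rangle}\le\det(I-2\lambda U)^{-1/2}\le e^{2\lambda Z}.$$

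By (4.2),
$$\mathbb Ee^{2\lambda Z}\le1+\sum_{r\ge1}\frac{(2\lambda\Gamma)^r}r\le1.02.$$
Hence $\mathbb E_u\mathcal L^2\le1.26$. The mixture is therefore within total variation distance $\frac12\sqrt{0.26}<\frac13$ of $u^{\otimes n}$, so no test has both errors at most $1/3$. ∎

### 4.3 Proof of Theorem 2.1

If $d$ is bounded, then so is $k$, and the bound $c/\varepsilon^2$ for detecting a biased coin suffices. Assume that $d$ is large.

Take $B=\lfloor\log_2k\rfloor-1$ blocks, each with $d_0=\lfloor49d/(50B)\rfloor\ge49$ coordinates. Block $0$ then has $D\ge d/50$ coordinates, and the colours are its $D$ unit vectors. Each node cuts one uniformly chosen coordinate of its block, with $\gamma=0$. Thus $s_b=1$ and $k/4<K\le k/2$. The function $\pi_b$ equals $1$ at zero, $1/d_0$ at each unit vector, and $0$ elsewhere.

Write $\pi_{\le b}=\pi_1\otimes\cdots\otimes\pi_b$, and call $(\xi_1,\ldots,\xi_b)$ *heavy* if $\pi_{\le b}(\xi)>2^{-b/2}$. We have
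$$\sum_\xi\pi_{\le b}(\xi)^{3/2}=(1+d_0^{-1/2})^b\le(8/7)^b.$$
Since $2^{-1/4}\cdot8/7\le e^{-1/26}$, it follows that
$$\sum_{\xi\text{ not heavy}}\pi_{\le b}(\xi)^2\le e^{-b/26},\qquad\#\{\text{heavy }\xi\}\le2^be^{-b/26}.\tag{4.3}$$

Let $b_0=\lceil26\ln(54D)\rceil$. Let $F$ consist of the frequencies for which $(\xi_1,\ldots,\xi_b)$ is not heavy for any $b\in[b_0,B]$. Then $\Lambda_b\le e^{-b/26}$ for $b\ge b_0$. For smaller $b$, we have $\Lambda_b\le(1+1/d_0)^b\le e^{b/49}$. Consequently,
$$\Gamma=O(D^{26/49}).$$

Given the tree and the colours, impose on $a$ the linear constraints
$$\int_Rg\,w_cw_\xi=0.$$
Here $c$ is any colour, $R$ is the cell of any node of height $b\ge b_0$, and $\xi$ is any heavy frequency on blocks $1,\ldots,b$. Such a cell restricts only the blocks above $b$. Inside it, $g$ depends only on blocks $0,\ldots,b$. The constraints therefore imply $P_Fg=g$.

There are $K2^{-b}$ nodes of height $b$. By (4.3), the number of constraints is at most
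$$DK\sum_{b\ge b_0}e^{-b/26}\le K/2.$$
Draw $a$ from their solution space according to Lemma 4.2. Then $f=g$ and $\|g\|_\infty\le1$. With probability at least $0.9$, we also have $\|g\|_1=K^{-1}\sum_v|a_v|\ge c_0$.

Set $\varepsilon_0=c_0/4$ and $\sigma=\varepsilon/c_0$. The function $1+\sigma g$ is a tree density with $2K\le k$ leaves. On the event above, it is an exact alternative. For large $d$, Proposition 2.2 applies with $t=\frac15\ln d$, which proves the theorem. ∎

### 4.4 Proof of Theorem 2.2

Let $z\in(1/4,1/2)$ attain the minimum defining $\alpha_J$ (Lemma 4.3). Thus $\Phi_J(z)=(4z)^{\alpha_J}$.

**Part (i).** For $0<\eta\le1$, let $L_\ell$ consist of the frequencies with entries below $2^J$ and $\omega(\xi)\le(1+\eta)\ell$. By Fact 4.2 and the one-sided Bernstein inequality, we may take $\rho_\ell=e^{-\eta^2\ell/3}$.

Also $|L_\ell|\le\Phi_J(z)^dz^{-(1+\eta)\ell}$. Since $\ell\ge(\alpha_J+\delta)d$,
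$$4^{-\ell}|L_\ell|\le(4z)^{\alpha_Jd-\ell}z^{-\eta\ell}\le\big((4z)^{-\delta/(\alpha_J+\delta)}\,4^\eta\big)^\ell.$$
For small $\eta$, this decays geometrically in $\ell$. As $d=O(\log k)$, Proposition 2.1 gives (i).

**Part (ii).** The upper bound is (2.1). For the lower bound, we may assume that $J$ is finite, because $\alpha_J\uparrow\alpha_\infty$ and the alternatives grow with $J$. By Theorem 2.1, we may assume that $d<50\log_2k$. As before, we may also take $d$ large.

*Step 1: a law for the side lengths.* Let $\operatorname{Ent}$ denote entropy in bits. A law $\nu$ on $\{0,\ldots,J\}$ induces the law
$$\tau(\xi)=\sum_j\nu(j)2^{-j}\mathbf 1_{[\xi<2^j]}$$
on the integers. By Fact 4.2, the mean of $\nu$ equals $\mathbb E_\tau\omega$.

The law $\tau_*=z^\omega/\Phi_J(z)$ on $\{0,\ldots,2^J-1\}$ is nonincreasing and constant on levels. It is therefore induced by some $\nu_*$. The first-order condition at $z$ shows that $\nu_*$ has mean $z\Phi_J'(z)/\Phi_J(z)=\alpha_J$. Hence
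$$\operatorname{Ent}(\tau_*)=\log_2\Phi_J(z)+\alpha_J\log_2(1/z)=2\alpha_J.$$

Mix $\nu_*$ with a small point mass at $0$. By strict concavity, the entropy of the induced law becomes strictly larger than twice the mean. By continuity, we obtain a law $\nu$ with rational weights and mean $\alpha>\alpha_J-\delta/2$, whose induced law satisfies
$$\operatorname{Ent}(\tau)=2\alpha+2\kappa\qquad\text{for some }\kappa>0.$$
Let $d_*$ be a common denominator of the weights.

*Step 2: one block.* Consider a block of $d'$ coordinates, where $d_*$ divides $d'$. Let $\gamma=0$. Let $\mathbf j$ be uniform among the shapes that have exactly $\nu(j)d'$ entries equal to $j$, for each $j$. Its depth is $\alpha d'$. Define
$$F'=\big\{\xi:\tau^{\otimes d'}(\xi)\le2^{-(2\alpha+\kappa)d'}\big\}.$$

An i.i.d. vector with marginal $\nu$ has exactly these counts with probability at least $(d'+1)^{-J-1}$ [7, Section 11.1]. Hence
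$$2^{-\alpha d'}\pi(\xi)\le(d'+1)^{J+1}\tau^{\otimes d'}(\xi).$$
Since $\sum_\xi\pi(\xi)=2^{\alpha d'}$, we get
$$\sum_{\xi\in F'}\pi(\xi)^2\le(d'+1)^{J+1}2^{-\kappa d'}.$$

Now fix any of these shapes, and let $\xi$ be uniform on $G_{\mathbf j}$. Then $-\log_2\tau^{\otimes d'}(\xi)$ is a sum of independent bounded variables, with total mean $d'\operatorname{Ent}(\tau)$. Hoeffding's inequality gives $|G_{\mathbf j}\setminus F'|\le e^{-cd'}|G_{\mathbf j}|$.

There is therefore a multiple $d_0=O(\log d)$ of $d_*$ such that, for all $d'\ge d_0$,
$$\sum_{\xi\in F'}\pi(\xi)^2\le1,\qquad|G_{\mathbf j}\setminus F'|\le d^{-4}|G_{\mathbf j}|.\tag{4.4}$$

*Step 3: the tree.* Use blocks of this kind with sizes in $[d_0,2d_0]$. Let $F=F_1\times\cdots\times F_B$ be the product of their sets $F'$. By (4.4), $\Lambda_b\le1$. Thus
$$\Gamma\le d\,4^{\alpha d_0}\le d^{r-1}$$
for an integer $r$ depending only on $J$ and $\delta$.

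Choose the block sizes to add up to $d_*\lfloor(\log_2k-r)/(\alpha d_*)\rfloor$. Then $ck\le K\le2^{-r}k$. These blocks use at most $d(\alpha_J-\delta)/(\alpha_J-\delta/2)$ coordinates, so at least $cd$ remain for block $0$.

Take as colours all $0$–$1$ vectors on block $0$ with exactly $r$ ones. Then $D\ge cd^r$, and so $D/\Gamma\ge cd$. Let the $a_v$ be independent uniform signs. The function $g$ has modulus $1$ and is constant on the leaves of a tree with $2^rK\le k$ leaves.

*Step 4: the filter barely changes $g$.* Write
$$I-P_F=\sum_{b=1}^BT_b,\qquad T_b=P_{F_1}\cdots P_{F_{b-1}}(I-P_{F_b}).$$
Each $T_b$ is a tensor product over the blocks. Sum from the leaves up to the root, using the last identity of Fact 4.1 at each node. With (4.4), this gives
$$\sum_v\big(T_b\psi_v(x)\big)^2\le d^{-4}\qquad\text{for every }x.$$

Given the tree and the colours, $g(x)-f(x)$ is thus a sum of independent signs whose coefficient vector has Euclidean norm at most $Bd^{-2}\le1/d$. Hoeffding's inequality and a union bound over the $2^{Jd}$ grid cells give
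$$\mathbb P\big(\|f-g\|_\infty>d^{-1/4}\big)\le2^{Jd+1}e^{-d^{3/2}/2},$$
which tends to $0$.

Take $\sigma=2\varepsilon$. Outside this event, $\|f\|_\infty\le2$, and $1+\sigma f$ is within $2\varepsilon d^{-1/4}\le\varepsilon/10$ of the exact alternative $1+\sigma g$. Proposition 2.2 with $t=\frac14\ln d$ gives $n_2\ge ck\log d/\varepsilon^2$. ∎

### 4.5 Proof of Theorem 2.3

Put
$$\Psi=1+\sum_{i\ge1}2^{i-1}z^i=\frac{1-z}{1-2z}.$$
For the upper bound, let $L_\ell$ consist of the frequencies whose levels add up to at most $\ell$. Then $\rho_\ell=0$ and $|L_\ell|\le\Psi^dz^{-\ell}$. Since $4z>1$, Proposition 2.1 gives
$$n_3\le m^{O(1)}(\Psi^dz^{-m})^{1/2}/\varepsilon^2=k^{\vartheta(\alpha)+o(1)}.$$

For the lower bound, let $\nu(0)=1/\Psi$, and $\nu(i)=2^{i-1}z^i/\Psi$ for $i\ge1$. This law has mean $\alpha$. Set $\beta=\sum_i(i-1)_+\nu(i)\ge\alpha-1$. Direct calculation gives
$$\operatorname{Ent}(\nu)+\beta=2\alpha\vartheta(\alpha).$$
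The geometric law maximizes entropy for a given mean. Hence, for $\alpha\ge5$,
$$\operatorname{Ent}(\nu)\le\log_2(1+\alpha)+\alpha\log_2(1+1/\alpha)<\alpha-1\le\beta.$$

Replace $\nu$ by a finitely supported rational law $\nu'$ with mean $\alpha'<\alpha$. Choose it so that $(\alpha',\beta',\operatorname{Ent}(\nu'))$ is arbitrarily close to $(\alpha,\beta,\operatorname{Ent}(\nu))$. Fix a large multiple $d_0$ of its common denominator, and use $B=\lfloor(d-1)/d_0\rfloor$ blocks of size $d_0$.

Each node draws $\mathbf i$ uniformly among the $N$ vectors with empirical law $\nu'$. It sets $\mathbf j=(\mathbf i-1)_+$, and takes for $\gamma$ the smallest frequency with level vector $\mathbf i$. The depth of $\mathbf j$ is $s=\beta'd_0$, and
$$N\le2^{d_0\operatorname{Ent}(\nu')}\le2^s.$$
The set $\gamma\oplus G_{\mathbf j}$ consists of all frequencies with level vector $\mathbf i$. These $N$ sets are disjoint, so $\sum_\xi\pi_b(\xi)^2=2^s/N\ge1$.

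Let $F$ contain all frequencies, so that $f=g$. Use independent signs, a single unit vector as colour, and $\sigma=\varepsilon$. For large $k$, the density $1+\varepsilon g$ is an exact alternative, since it has $2^{1+\alpha'd_0B}\le k$ leaves. Also $\Gamma\le B2^s(2^s/N)^B$. Proposition 2.2 with $t=1/(20\sqrt\Gamma)$ gives
$$n_1\ge\frac{(2^sN)^{B/2}}{20\,\varepsilon^2\sqrt{B2^s}}.$$
Let $k\to\infty$. Next let $d_0\to\infty$, so that $(\log_2N)/d_0\to\operatorname{Ent}(\nu')$. Finally, let $\nu'$ approach $\nu$. The exponent tends to $(\beta+\operatorname{Ent}(\nu))/(2\alpha)=\vartheta(\alpha)$. ∎

### 4.6 Proof of Corollary 2.1

Tree densities are histograms, and adding uniform coordinates preserves lower bounds. So (ii) follows from Theorem 2.3, since $\vartheta(\alpha)>1/2$, and (iii) follows from Theorem 2.1.

For (i) we use the following result [10, Theorem 2.5]. Suppose that a family of sets covers every point exactly $H$ times. Suppose also that, for every partition into $k$ boxes, some subfamily of at most $kS$ disjoint sets, each inside one of the boxes, has $p$-mass at least $1-\varepsilon/4$. Then $O(\sqrt{kS}\,H^2/\varepsilon^2)$ observations suffice.

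We build the family as a range tree [3]. Given $\mathbf j$, cut the first coordinate at the dyadic quantiles of $p$ into $2^{j_1}$ intervals of equal mass. In each resulting slab, cut the second coordinate at its conditional dyadic quantiles into $2^{j_2}$ intervals, and continue through the coordinates. This partitions the cube into boxes of mass $2^{-|\mathbf j|}$. Keep all boxes with
$$|\mathbf j|\le M:=6d+2\lceil\log_2(4k/\varepsilon)\rceil.$$
Then $H=\binom{M+d}d$.

Up to a null set, an interval is the disjoint union of the maximal quantile intervals that it contains, with at most two of each level. Iterating, any box is, up to a $p$-null set, a disjoint union of quantile boxes, with at most $2^d$ for each $\mathbf j$. The pieces that we did not keep have mass at most
$$2^d\sum_{|\mathbf j|>M}2^{-|\mathbf j|}\le2^d\,2^{-M/2}(1-2^{-1/2})^{-d}\le\frac{\varepsilon}{4k}.$$
We may thus take $S=2^dH$. For small $c$, large $k$ and $d\le c\log k$, we have $\log(2^dH)=O(c\log(1/c)\log k)$. This proves (i). ∎

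### 4.7 Some technical results

**Lemma 4.1.** *Let $\bar Y$ be the mean of $n$ i.i.d. variables bounded in modulus by $b$, and let $t>0$. If $|\mathbb E\bar Y|\ge400(t+b/n)$, then $\mathbb P(|\bar Y|\le t)\le0.1$.*

**Proof.** Let $\mu=|\mathbb E\bar Y|$ and $s^2=\operatorname{Var}\bar Y$. If $s\le\mu/10$, Chebyshev's inequality gives the bound $4s^2/\mu^2\le0.04$.

Otherwise, use the Berry–Esseen theorem. The distribution function of $\bar Y$ is within $2b/(ns)$ of the Gaussian one with the same mean and variance. Therefore
$$\mathbb P(|\bar Y|\le t)\le\frac ts+\frac{4b}{ns}\le\frac{40(t+b/n)}\mu\le0.1.\qquad∎$$

**Lemma 4.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For every subspace $V\subset\mathbb R^K$ of dimension at least $K/2$, there is a random vector $a\in V\cap[-1,1]^K$ that satisfies (2.2) and*
$$\mathbb P\Big(\sum_v|a_v|\ge c_0K\Big)\ge0.9.$$

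**Proof.** Let $\mathsf G$ be the standard Gaussian measure on $V$. Let $a$ have law $\mathsf G$ conditioned on $\mathcal C=V\cap[-1,1]^K$.

Anderson's inequality [2] states that translating a symmetric convex set does not increase its centred Gaussian measure. With $\theta_V$ the projection of $\theta$ onto $V$, it gives
$$\mathbb Ee^{\langle\theta,a\rangle}=e^{|\theta_V|^2/2}\,\frac{\mathsf G(\mathcal C-\theta_V)}{\mathsf G(\mathcal C)}\le e^{|\theta|^2/2}.$$

Šidák's inequality [19] states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each coordinate has variance at most $1$ under $\mathsf G$, so $\mathsf G(\mathcal C)\ge0.68^K$. On the other hand, Markov's inequality applied to $e^{-|x|^2/c_0}$ gives
$$\mathsf G(|x|^2\le c_0K)\le e^K(1+2/c_0)^{-K/4}.$$
For small $c_0$, this is at most $0.1\,\mathsf G(\mathcal C)$. To conclude, note that $\sum_v|a_v|\ge|a|^2$ on the cube. ∎

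**Lemma 4.3.** *The minimum defining $\alpha_J$ is attained in $(1/4,1/2)$, and $\alpha_J\uparrow\alpha_\infty=1$.*

**Proof.** For $J=\infty$, identity (2.3) gives the minimizer $1/3$ and the value $1$.

For finite $J$, the ratio tends to infinity as $z\downarrow1/4$. Its derivative has the sign of $(z\Phi_J'/\Phi_J)\ln(4z)-\ln\Phi_J$. At $z=1/2$, this expression equals
$$\frac{J(J+3)}{2(J+4)}\ln2-\ln\Big(1+\frac J4\Big)\ge\Big(\frac25\ln2-\frac14\Big)J>0.$$
So there is an interior minimizer $z_J$.

The sequence $\alpha_J$ increases to a limit $\bar\alpha\le1$. Let $\bar z$ be a limit point of $(z_J)$. For $I\le J$, we have $\Phi_I(z_J)\le(4z_J)^{\alpha_J}$. Letting first $J$ and then $I$ tend to infinity gives $\Phi_\infty(\bar z)\le(4\bar z)^{\bar\alpha}$. This forces $1/4<\bar z<1/2$, and (2.3) then gives $\bar\alpha\ge1$. ∎
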